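# How much memory does oracally efficient estimation of a conditional variance function need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The storage needed to estimate a variance function is determined up to logarithmic factors. The model is univariate regression with a design density bounded above and below, a $\beta$-Hölder variance, an $s$-Hölder mean with $s>\beta/(4\beta+2)$, and errors with more than $4+2/\beta$ moments. With $k$ passes over $n$ observations, a polynomially small uniform error $\delta$, down to the known-mean rate, takes $\delta^{-1/\beta}\{1+(kn^2\delta^{2+1/s})^{-1}\}$ bits. The upper bound is attained by a multilevel kernel estimator that stores no fit of the mean and is uniformly oracally efficient. For $\beta=2$ and $s\ge1/3$, under further regularity conditions, it reproduces the infeasible simultaneous confidence band (SCB) in one pass with about $n^{1/5}$ bits. The rate of Hall and Carroll, known not to be minimax, turns out to be the limit for fixed-pass estimators whose memory is about the size of their answer.

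**Keywords** Confidence band · Infeasible estimator · Memory constraint · Minimax lower bound · Multilevel Monte Carlo · Variance function

**Mathematics Subject Classification** 62G08 · 62G15 · 62C20 · 68Q17

## 1 Introduction

Inference on a conditional variance usually begins with the removal of the conditional mean. Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. observations from
$$Y=m(X)+\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\qquad \mathsf E(\varepsilon^2\mid X)=\sigma^2(X),\qquad X\in[0,1]. \tag{1}$$
If $m$ were known, one would smooth the squared errors $Z_i=\varepsilon_i^2$. A feasible estimator that matches this infeasible one is called oracally efficient. Fan and Yao (1998) obtained the property at a point, and Song and Yang (2009) obtained it uniformly for splines. Cai and Yang (2015) fitted a twice differentiable mean by a spline and applied a kernel to the squared residuals. They derived an SCB, which Cai et al. (2019) extended to fixed designs and Cai and Wang (2023) to missing covariates.

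Cai and Yang chose the spline for its low computational cost. Like other two-step methods, theirs holds a fitted mean in memory while the variance is estimated. This paper asks whether that is necessary. How much must any procedure remember in order to do as well as the oracle?

The answer depends on the smoothness $s$ of $m$ and $\beta$ of $\sigma^2$. Hall and Carroll (1989) obtained the rate
$$n^{-\beta/(2\beta+1)}+n^{-2s/(2s+1)} \tag{2}$$
from residuals and asserted that it is minimax. Wang et al. (2008) disproved the assertion: in a fixed design, differences of neighbouring responses attain the known-mean rate exactly when $s\ge\beta/(4\beta+2)$. Shen et al. (2020) found the minimax rate for random designs, with the same threshold. See Aronow and Lopatto (2026) and Dobriban et al. (2026) for recent work on constant variances. None of these results limits storage, and in a random design the neighbours of an observation arrive long before or after it.

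We show that, for $s>\beta/(4\beta+2)$ and under the conditions of Theorem 1, uniform error $\delta$ in $k$ passes takes
$$\mathcal M(\delta,k)=\delta^{-1/\beta}\Big\{1+\frac1{k\,n^2\,\delta^{2+1/s}}\Big\} \tag{3}$$
bits, up to powers of $\log n$. The factor $\delta^{-1/\beta}$ is the cost of writing down the answer, and the factor in braces is the price of not knowing the mean. For fixed $k$, that price starts to grow exactly at the second term of (2).

Take $\beta=2$, as in Cai and Yang (2015), and $\delta\approx n^{-2/5}$. Then (3) equals $n^{1/5}+k^{-1}n^{2/(5s)-1}$. In contrast, by the metric entropy of Hölder balls, recording the mean with squared error $n^{-2/5}$ takes of order $n^{1/(5s)}$ bits. This is polynomially more for every $s\in(1/5,1)$. Up to logarithms:

| Smoothness $s$ of the mean | $1$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|
| Bits to record the mean | $n^{1/5}$ | $n^{2/5}$ | $n^{3/5}$ | $n^{4/5}$ |
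| Bits for one-pass oracle efficiency | $n^{1/5}$ | $n^{1/5}$ | $n^{1/5}$ | $n^{3/5}$ |

The closest statistical work is Quan and Lin (2024), on the memory needed to estimate the regression function itself in one pass. Memory bounds for testing appear in Diakonikolas et al. (2019), Garg et al. (2026) and the preprint arXiv:2612.42591. Szabó et al. (2023) give a related tradeoff for distributed signal detection. We know of no earlier result on the memory that an unknown mean costs in variance function estimation.

Several ideas are borrowed. The estimator combines multilevel Monte Carlo (Giles 2008), medians of averages (Alon et al. 1999) and binning (Fan and Marron 1994). The lower bound hides a change of variance in a random mean, as in Wang et al. (2008) and Shen et al. (2020). It cuts the stream at all dyadic scales, a device also used for frequency moments by Braverman and Zamir (2025).

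Our Lemma 2 is a multiplicative version of the Gaussian noise correlation inequality of Chakrabarti and Regev (2012). Its use in Lemma 3 adapts their "joker" distribution; see also Hadar et al. (2019). We need this version because the factor $\delta^{-1/\beta}$ in (3) comes from events of exponentially small probability. It is proved by stochastic control, in the manner of Lehec (2013).

Section 2 defines the estimator and states the theorems. Section 3 reduces them to three propositions, Section 4 counts the storage, and Section 5 concludes. The proofs are in the Appendix.

## 2 Main results

Write $\ell=\log n$ and $r_n=n^{-\beta/(2\beta+1)}$. The Hölder ball $\mathcal C^s(L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

An *$(M,k)$-estimator* reads the observations in the order $1,\dots,n$, does so $k$ times, and keeps a state in $\{0,1\}^M$. Each new state is a measurable function of the old state, the current observation, the step number and a random seed independent of the data. The output is a function of the last state and the seed. Throughout, $1\le k\le n$.

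The benchmark is the local polynomial smoother of degree $p=\lceil\beta\rceil-1$, which is local linear for $\beta=2$. With $K_i=K\{(X_i-x)/h\}$ and $U_i=(\{(X_i-x)/h\}^a)_{a=0}^p$, the infeasible estimator is
$$\tilde\sigma^2(x)=\sum_{i=1}^n w_i(x)Z_i,\qquad w_i(x)=(1,0,\dots,0)\Big(\sum_{i'}K_{i'}U_{i'}U_{i'}^T\Big)^{-1}U_iK_i. \tag{4}$$

To mimic it, divide $[0,1]$ into $Q=\lceil \ell^2/h\rceil$ equal *bins*. Let $B(i)$ be the bin containing $X_i$, and let $n_B$ be the number of observations in bin $B$. Define $\bar w_i(x)$ as in (4), with $U_i$ replaced by its average $\bar U_i$ over the observations in $B(i)$, and $K_i$ by the kernel value $\bar K_i$ at the midpoint of $B(i)$. The proposed estimator is
$$\hat\sigma^2(x)=\sum_{i=1}^n\bar w_i(x)\hat Z_{B(i)}, \tag{5}$$
with pseudo-responses $\hat Z_B$ constructed next. Estimators are set to zero where a matrix is singular.

In the construction and its analysis we take
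$$s\le\beta/(2\beta+2)<1/2. \tag{6}$$
A larger $s$ is replaced by $\beta/(2\beta+2)$, which enlarges the model. Nothing is lost, because
$$\delta^{-1/\beta}\le\mathcal M(\delta,k)\le2\delta^{-1/\beta}\qquad\text{if } s\ge\beta/(2\beta+2)\text{ and } r_n\le\delta\le1. \tag{7}$$

Choose a tolerance $\gamma\in[r_n\ell^{-2},1]$ and put $N_j=2^jQ$. Let $J$ be the first index with
$$N:=N_J\ge\max\{n^{1/(2s+1)},\gamma^{-1/(2s)}\},\qquad\text{and put}\qquad R=\lceil N^2/(kn^2\gamma^2)\rceil. \tag{8}$$
For $0\le j\le J$, let $T_j$ be the smallest of $1,2,4,\dots$ that is at least $nN_j^{-1-2s}$. Then $T_J=1$ and $T_j/T_{j+1}\in\{1,2,4\}$.

At level $j$, the interval $[0,1]$ is divided into $N_j$ equal *cells*. The indices are divided into $T_j$ *epochs* $\{i:(e-1)n/T_j<i\le en/T_j\}$. A *box* is the set of indices in one epoch whose design points fall in one cell. Thus finer cells are watched for longer. For a box $A$ with mean response $\bar Y_A$, let
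$$\Psi(A)=\frac{|A|}{|A|-1}\sum_{i\in A}(Y_i-\bar Y_A)^2,$$
with $\Psi(A)=0$ if $|A|\le1$. Let $S_j(B)$ be the sum of $\Psi$ over the level-$j$ boxes of bin $B$. The sum $S_0(B)$ is cheap to compute but biased. The sum $S_J(B)$ is accurate, but computing it directly in one pass takes of order $N$ registers over all bins. We estimate the difference by sampling.

Take a level-$j$ cell $I$ and a level-$(j+1)$ epoch $e$. The indices in that epoch with $X_i\in I$ split into two boxes of level $j+1$. They also split into at most four boxes of level $j$. Let $H_j(I,e)$ be the sum of $\Psi$ over the former boxes minus the sum over the latter. A *probe* of bin $B$ is
$$\Xi=\sum_{j=0}^{J-1}\sum_{e=1}^{T_{j+1}}2^jH_j(I_{j,e},e), \tag{9}$$
where the $I_{j,e}$ are independent and uniform over the $2^j$ level-$j$ cells of $B$.

For each bin, form $\lceil16\ell\rceil$ groups, and in every pass run $R$ new independent probes per group. Let $\hat\Xi_B$ be the median of the group averages, each an average of $kR$ probes. Finally, set
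$$\hat Z_B=\{S_0(B)+\hat\Xi_B\}/n_B.$$

The assumptions are as follows.

- **(A1)** $m\in\mathcal C^s(L)$ with $s>\beta/(4\beta+2)$.
- **(A2)** $\mathsf E(|\varepsilon|^{4+2\eta}\mid X)\le C_\eta$ for some $\eta>1/\beta$.
- **(A3)** $\sigma^2\in\mathcal C^\beta(L)$ with $\beta>0$, and $X$ has a density with $0<c_f\le f\le C_f$ on $[0,1]$.
- **(A4)** $K\in C^1(\mathbb R)$ is a symmetric density that vanishes outside $[-1,1]$.
- **(A5)** $n^{-1/(2\beta+1)}\ell^{-C_0}\le h\le n^{-c_0}$ for some constants $c_0,C_0>0$.

For $\beta=2$, (A2) is the moment condition of Cai and Yang (2015). Let $\mathcal P$ be the class of laws satisfying (1) and (A1)–(A3) with fixed constants. We take $L\ge1$, $c_f\le1\le C_f$ and $C_\eta\ge\mathsf E|\mathcal N(0,1)|^{4+2\eta}$. Let $\mathcal P_0$ be the subclass with uniform design, conditionally Gaussian errors and $1/2\le\sigma^2\le1$.

Generic constants $c,C>0$ depend only on the fixed constants and on $K$. "With high probability" means with probability $1-o(1)$, uniformly over $\mathcal P$ and the permitted values of $h,\gamma,k$.

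Let $M^*(\delta,k)$ be the least $M$ for which some $(M,k)$-estimator $\check\sigma^2$ satisfies
$$\inf_{P\in\mathcal P}P(\|\check\sigma^2-\sigma^2\|_\infty\le\delta)\ge1/2.$$

**Theorem 1** *Assume (A1)–(A3) and fix $a>0$. There are constants $c,C$ such that, for large $n$, all $1\le k\le n$ and all $C(\ell/n)^{\beta/(2\beta+1)}\le\delta\le n^{-a}$,*
$$c\,\ell^{-4-1/s}\mathcal M(\delta,k)\le M^*(\delta,k)\le C\ell^5\mathcal M(\delta,k).$$
*The estimator (5) attains the upper bound with success probability tending to one. The lower bound holds already over $\mathcal P_0$.*

Substituting $\delta=n^{-a}$ in (3) gives a precise sense in which the rate (2) is optimal.

**Corollary 1** *Assume (A1)–(A3). Fix $k$ and $0<a<\beta/(2\beta+1)$. Then $M^*(n^{-a},k)=n^{a/\beta+o(1)}$ if and only if $a\le2s/(2s+1)$.*

**Theorem 2** *Assume (A1)–(A5) and $h\le(\ell/n)^{1/(2\beta+1)}$, and take $\gamma=(nh)^{-1/2}\ell^{-1}$. Then (5) uses $k$ passes and at most $\ell^C\mathcal M(r_n,k)$ bits, and uniformly over $\mathcal P$,*
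$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty=o_p\{(nh\log n)^{-1/2}\}.$$

This is the order that an SCB requires. It is weaker than the order $o_p(n^{-1/2})$ that Cai and Yang (2015) obtained for twice differentiable means.

For the band, let $\beta=2$, $\mu_4(x)=\mathsf E(\varepsilon^4\mid X=x)$ and $v_Z^2=\mu_4-\sigma^4$. Put
$$V_n=\frac{v_Z\|K\|_2}{(nhf)^{1/2}},\qquad a_h=(2\log h^{-1})^{1/2},\qquad b_h=a_h+a_h^{-1}\log\frac{\|K'\|_2}{2\pi\|K\|_2}.$$

- **(A6)** The density $f$ is Lipschitz, $\mu_4$ is Hölder continuous, and $\inf v_Z>0$. Moreover, either for $\tilde\sigma^2$ or for its Nadaraya–Watson counterpart,
$$P\Big[a_h\Big\{\sup_{x\in[h,1-h]}|\tilde\sigma^2(x)-\sigma^2(x)|/V_n(x)-b_h\Big\}\le t\Big]\to e^{-2e^{-t}},\qquad t\in\mathbb R. \tag{10}$$

Relation (10) is the classical limit behind the infeasible band; see Härdle (1989) and equations (6)–(9) of Cai and Yang (2015). It does not involve $m$.

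**Theorem 3** *Let $\beta=2$, $s>1/5$, and $h=n^{-1/5}\ell^{-\kappa}$ with $\kappa>1/5$. Put $\mathcal M_n=n^{1/5}+k^{-1}n^{2/(5s)-1}$.*

*(i) Assume (A1)–(A4) and (A6). With $\hat\sigma^2$ as in Theorem 2 and $\hat V_n$ as in Section 4, the band*
$$\hat\sigma^2(x)\pm\hat V_n(x)\big[b_h-a_h^{-1}\log\{-\tfrac12\log(1-\alpha)\}\big],\qquad x\in[h,1-h],$$
*uses $k$ passes and at most $\ell^C\mathcal M_n$ bits. Its simultaneous coverage tends to $1-\alpha$. The convergence is uniform over $\mathcal P_0$ once (10) holds for one law in $\mathcal P_0$.*

*(ii) Fix $C_1>0$. Suppose that a band is computed in $k$ passes with $M$ bits. Suppose also that, under every law in $\mathcal P_0$, with probability at least $1/2$ it covers $\sigma^2$ on $[1/4,3/4]$ and has width at most $n^{-2/5}\ell^{C_1}$ there. Then $M\ge\ell^{-C}\mathcal M_n$ for large $n$.*

## 3 Error decomposition

Since $\bar w_i$ depends on $i$ only through $B(i)$,
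$$\hat\sigma^2(x)-\tilde\sigma^2(x)=\sum_i\bar w_i(x)\{\mathrm I_{B(i)}+\mathrm{II}_{B(i)}\}+\mathrm{III}(x),$$
where
$$\mathrm I_B=\frac{S_J(B)-\sum_{X_i\in B}Z_i}{n_B},\qquad \mathrm{II}_B=\frac{\hat\Xi_B-S_J(B)+S_0(B)}{n_B},\qquad \mathrm{III}=\sum_i(\bar w_i-w_i)Z_i.$$
The three terms are due to the unknown mean, the sampling of cells and the binning, respectively. Put $\theta_n=h^\beta+\{\ell/(nh)\}^{1/2}$.

**Proposition 1** *Under (A1)–(A5) and (6), with high probability,*
$$\max_B|\mathrm I_B|\le C\{\gamma+n^{-c}(nh)^{-1/2}\},\qquad \max_B|\mathrm{II}_B|\le C\gamma.$$

**Proposition 2** *Under (A1)–(A5), with high probability,*
$$\sup_x\sum_i|\bar w_i(x)|\le C,\qquad\|\tilde\sigma^2-\sigma^2\|_\infty\le C\theta_n,\qquad\|\mathrm{III}\|_\infty\le C\ell^{-2}\theta_n.$$

Together they give, with high probability,
$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty\le C(\gamma+\ell^{-2}\theta_n). \tag{11}$$
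All the lower bounds come from the next statement.

**Proposition 3** *Let $s>\beta/(4\beta+2)$, $a>0$ and $r_n\le\delta\le n^{-a}$. Suppose that an $(M,k)$-estimator satisfies*
$$P\Big\{\sup_{[1/4,3/4]}|\check\sigma^2-\sigma^2|\le\delta\Big\}\ge1/2\qquad\text{for all }P\in\mathcal P_0.$$
*Then $M\ge c\,\ell^{-4-1/s}\mathcal M(\delta,k)$ for large $n$.*

## 4 Implementation

The value $\Psi(A)$ is a function of the triple $(|A|,\sum_AY_i,\sum_AY_i^2)$. At level $j$, a probe draws and stores the address of $I_{j,e}$ when epoch $e$ begins. It maintains three triples: two for the level-$(j+1)$ boxes and one for the current level-$j$ box. When a box is complete, the probe adds $\pm2^j\Psi$ to the running total of its group and clears the triple.

During the first pass, each bin also accumulates $S_0(B)$, the count $n_B$, and the power sums of $X_i$ up to order $p$. These determine the weights $\bar w_i$. Since $J=O(\ell)$, there are $O(QR\ell^2)$ registers. Only fresh random bits are used, so no seed has to be stored.

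Each register needs $O(\ell)$ bits. Clip $Y_i$ to $[-n,n]$, which with high probability changes nothing. After locating the cells that contain $X_i$, round $X_i$, $Y_i$ and each value of $\Psi$ to multiples of $n^{-10}$. Each $\Psi$ then changes by $O(n^{-8})$. As $\sum_j2^jT_j=O(n\ell)$, each $\hat Z_B$ changes by $O(n^{-6})$. Each $\bar U_i$ that enters (5) changes by $O(n^{-9})$. By the eigenvalue bound in the proof of Proposition 2, the effect on (5) is $O(n^{-1})$ with high probability, which (11) absorbs.

If the maximum in (8) is its first entry, then $N/n\le2n^{-2s/(2s+1)}\le2\gamma$, so $R\le4$. Otherwise $N^2\le4\gamma^{-1/s}$. The total storage is therefore at most
$$C\ell^5h^{-1}\big\{1+(kn^2\gamma^{2+1/s})^{-1}\big\}\ \text{ bits}. \tag{12}$$

For the SCB, each bin also keeps the power sums of $Y_i$ up to order four. Let $\hat f$ and $\hat\mu_4$ be the smoother (5) applied to the bin values $Qn_B/n$ and $n_B^{-1}\sum_{X_i\in B}(Y_i-\bar Y_B)^4$. Set
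$$\hat V_n=\|K\|_2\big|(\hat\mu_4-\hat\sigma^4)/(nh\hat f)\big|^{1/2}.$$
This does not change the order of (12).

## 5 Conclusions

For $s>\beta/(4\beta+2)$, the memory needed for uniform estimation of the variance function is (3), up to logarithmic factors. At the known-mean rate, oracle efficiency costs only further logarithmic factors, and so does the SCB for $\beta=2$. When $s\ge\beta/(2\beta+2)$, one pass with about enough room for the answer suffices. For rougher means, passes and memory can be traded at a reciprocal rate until the memory reaches the size of the answer.

The results are asymptotic, and no numerical study is reported. The tuning uses $s$ and $\beta$. The exact logarithmic factors and the range $s\le\beta/(4\beta+2)$ are not settled here.

## Appendix A

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Throughout, $n$ is large.

### A.1 Preliminaries

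**Lemma 1** *Let $\xi_i$ be finitely many independent variables with $\mathsf E\xi_i^2\le C_1$. Let $\mathcal A$ be a set of at most $n^{C_1}$ fixed vectors with $\max_i|a_i|\le1$ and $\sum_i|a_i|\le C_1b$. There is $C$, depending only on $C_1$, such that for $\tau\ge(b/\ell)^{1/2}$,*
$$P\Big\{\max_{a\in\mathcal A}\Big|\sum_ia_i(\xi_i-\mathsf E\xi_i)\Big|>C\tau\ell\Big\}\le n^{-1}+\sum_iP(|\xi_i|>\tau).$$

*Proof* Replace $\xi_i$ by $\xi_i1\{|\xi_i|\le\tau\}$. The mean of each sum changes by at most $C_1^2b/\tau\le C_1^2\tau\ell$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-1}$ all centred truncated sums are at most $C\{(b\ell)^{1/2}+\tau\ell\}$ in absolute value. Finally, $(b\ell)^{1/2}\le\tau\ell$. ∎

The next lemma uses two published results.

*Variational formula* (Boué and Dupuis 1998). If $W$ is a standard Brownian motion in $\mathbb R^d$ and $g$ is bounded and Borel, then
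$$-\log\mathsf Ee^{-g(W_1)}=\inf_u\mathsf E\Big\{g\Big(W_1+\int_0^1u_z\,dz\Big)+\frac12\int_0^1|u_z|^2dz\Big\}. \tag{13}$$
The infimum is over square integrable processes that are progressively measurable for the augmented filtration of $W$.

*Gaussian maximal correlation* (Kolmogorov and Rozanov 1960; Janson 1997, Chapter 10). For two jointly Gaussian families, the largest correlation between square integrable functionals of the two equals the largest correlation between their linear functionals.

Fix a splitting $\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$. Call a symmetric matrix *off-diagonal* if its two diagonal blocks vanish.

**Lemma 2** *Let $\Gamma$ be off-diagonal with $\|\Gamma\|\le\rho$, and let $t\ge1$ satisfy $t\rho\le1/2$. For Borel functions $\varphi_j:\mathbb R^{n_j}\to[0,1]$, put $F(\tau)=\mathsf E\varphi_1(\xi_1)\varphi_2(\xi_2)$, where $(\xi_1,\xi_2)\sim\mathcal N(0,I+\tau\Gamma)$. Then*
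$$F(0)^{1+3t\rho^2}\le F(-1)^{t/(t+1)}F(t)^{1/(t+1)}.$$

*Proof* By dominated convergence we may assume that $\varphi_1,\varphi_2$ are bounded away from zero. Fix $\epsilon>0$. For $j=1,2$, choose a drift $u^{(j)}$ within $\epsilon/2$ of the infimum in (13) for $g_j=-\log\varphi_j$. Regard it as a nonanticipating functional of the Brownian path.

For $|\tau|\le t$, let $W=(W^{(1)},W^{(2)})$ be a Brownian motion with covariance $\Sigma=I+\tau\Gamma$. Each of its two components is standard. Put $u=(u^{(1)}(W^{(1)}),u^{(2)}(W^{(2)}))$. The quantities
$$\mathcal E=\frac12\mathsf E\int_0^1|u_z|^2dz,\qquad \mathcal T=\sum_{j=1}^2\mathsf Eg_j\Big(W_1^{(j)}+\int_0^1u_z^{(j)}dz\Big)$$
are nonnegative and do not depend on $\tau$. They satisfy $\mathcal E+\mathcal T\le-\log F(0)+\epsilon$.

Apply (13) to the standard motion $\Sigma^{-1/2}W$ with drift $\Sigma^{-1/2}u$. Since $\Sigma^{-1}\preceq(1+2\tau^2\rho^2)I-\tau\Gamma$,
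$$-\log F(\tau)\le\mathcal T+(1+2\tau^2\rho^2)\mathcal E-\tau\int_0^1\mathsf E\langle u_z^{(1)},\Gamma_{12}u_z^{(2)}\rangle\,dz.$$

Linear functionals of $W^{(1)}$ and $W^{(2)}$ have correlation at most $|\tau|\rho$, and hence so do all square integrable functionals. Applying this to each coordinate and using the Cauchy–Schwarz inequality gives
$$\big|\mathsf E\langle u_z^{(1)},\Gamma_{12}u_z^{(2)}\rangle-\langle\mathsf Eu_z^{(1)},\Gamma_{12}\mathsf Eu_z^{(2)}\rangle\big|\le\tfrac12|\tau|\rho^2\,\mathsf E|u_z|^2.$$
The number $g_0=\int_0^1\langle\mathsf Eu_z^{(1)},\Gamma_{12}\mathsf Eu_z^{(2)}\rangle dz$ does not depend on $\tau$, and we obtain
$$-\log F(\tau)\le(1+3\tau^2\rho^2)\{-\log F(0)+\epsilon\}-\tau g_0.$$
Average over $\tau=-1$ and $\tau=t$ with weights $t/(t+1)$ and $1/(t+1)$. Under these weights $\tau$ has mean $0$ and second moment $t$. Let $\epsilon\to0$. ∎

**Lemma 3** *Let $E\subset\mathbb R^n$ be a disjoint union of at most $2^b$ Borel product sets for the given splitting. Write $G(\Sigma)=-\log P\{\mathcal N(0,\Sigma)\in E\}$. Let $\Sigma\succeq I/2$ be block diagonal, and let $\Delta$ be off-diagonal with $\|\Delta\|\le\rho$. If $t\ge1$ and $t\rho\le1/8$, then*
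$$G(\Sigma)\le(1+1/t)^2\,G(\Sigma+\Delta)+96\,t\rho^2b.$$

*Proof* The map $\Sigma^{-1/2}$ preserves product sets. We may therefore assume that $\Sigma=I$ and $\|\Delta\|\le2\rho\le1/4$.

Take independent vectors $\zeta\sim\mathcal N(0,I/2+\Delta)$ and $\xi\sim\mathcal N(0,I+2\tau\Delta)$. Then $\zeta+\xi/\sqrt2$ has covariance $I+(1+\tau)\Delta$. Let $p_\tau$ be the probability that it lies in $E$. Let $F_\pi(\tau)$ be the conditional probability, given $\zeta$, that it lies in the $\pi$th product set.

Put $\vartheta=48t\rho^2\le1/t$. Lemma 2 with $\Gamma=2\Delta$ gives
$$F_\pi(0)^{1+\vartheta}\le F_\pi(-1)^{t/(t+1)}F_\pi(t)^{1/(t+1)}.$$
Sum over $\pi$ and take expectations. Jensen's inequality on the left and Hölder's inequality on the right yield
$$2^{-b\vartheta}p_0^{1+\vartheta}\le p_{-1}^{t/(t+1)}p_t^{1/(t+1)}\le p_{-1}^{t/(t+1)}.$$
Taking logarithms gives $G(\Sigma)\le(1+1/t)\{(1+\vartheta)G(\Sigma+\Delta)+b\vartheta\}$, which implies the claim. ∎

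### A.2 Proof of Propositions

**Proof of Proposition 1**

*Step 1: the design.* Since $s>\beta/(4\beta+2)$ and $\gamma\ge r_n\ell^{-2}$, (8) gives $N\le n^{1-c}$. The expected size of a level-$j$ box is of order $\nu_j=n/(N_jT_j)$, and
$$n^c\le\min(N_j^{2s}/2,\,n/N_j)\le\nu_j\le N_j^{2s}.$$
By Chernoff's bound, with high probability every box at every level has size between $c\nu_j$ and $C\nu_j$. In particular, $cn/Q\le n_B\le Cn/Q$. We condition on such a design.

A bin contains $b_j=2^jT_j$ boxes of level $j$. We have $N_jT_j\ge\max(N_j,nN_j^{-2s})\ge n^{1/(2s+1)}$. By (A5) and (6), therefore,
$$Q\le n^{1/(2\beta+1)+o(1)},\qquad b_j\ge n^{\beta/(2\beta+1)-o(1)}. \tag{14}$$

*Step 2: one box.* Let $A$ be a level-$j$ box of size $\nu$. Let $d_i$ be $m(X_i)$ minus its average over $A$. Expanding the square gives
$$D(A):=\Psi(A)-\sum_{i\in A}Z_i=\frac{\nu}{\nu-1}\sum_{i\in A}(d_i^2+2d_i\varepsilon_i)-\frac2{\nu-1}\sum_{i<i'\in A}\varepsilon_i\varepsilon_{i'}.$$
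Here $\sum_Ad_i^2\le L^2\nu N_j^{-2s}\le C$.

For martingale differences and $r\ge2$, Burkholder's inequality gives $\|\sum\xi_i\|_r^2\le C_r\sum\|\xi_i\|_r^2$. Apply it with $r=4+2\eta$, once to the linear term and twice to the double sum. The outcome is
$$\mathsf E|D(A)|^{4+2\eta}\le C,\qquad 0\le\mathsf ED(A)\le2L^2\nu N_j^{-2s}. \tag{15}$$

*Step 3: sums over boxes.* At a fixed level the variables $D(A)$ are independent. By (14), (15) and $\beta\eta>1$,
$$\sum_{A\text{ of level }j}P\{D(A)^2>b_j/\ell\}\le CQ\,\ell^{2+\eta}b_j^{-1-\eta}\le n^{-c}.$$
Apply Lemma 1 to $D(A)^2$ with $\tau=b_j/\ell$, and to $D(A)$ with $\tau=(b_J/\ell)^{1/2}$. With high probability, for all bins and levels,
$$\sum_{A\text{ of level }j\text{ in }B}D(A)^2\le Cb_j,\qquad\Big|\sum_{A\text{ of level }J\text{ in }B}\{D(A)-\mathsf ED(A)\}\Big|\le C(b_J\ell)^{1/2}. \tag{16}$$
Since $b_J=N/Q$, it follows that
$$|\mathrm I_B|\le C\{N^{-2s}+(NQ\ell)^{1/2}/n\}\le C\{\gamma+n^{-c}(nh)^{-1/2}\}.$$

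*Step 4: the probes.* Condition on data satisfying (16), and let $\mathsf E^*$ and $\operatorname{var}^*$ refer to the random cells. The expectation of (9) telescopes to $\mathsf E^*\Xi=S_J(B)-S_0(B)$.

The two families of boxes in $H_j(I,e)$ partition the same set of indices, so the $Z_i$ cancel. Thus $H_j(I,e)$ is a signed sum of at most six values $D(A)$. By (16) and $T_j\le1+2nN_j^{-1-2s}$,
$$\operatorname{var}^*\Xi\le\sum_{j<J}2^j\sum_{I\subset B}\sum_eH_j(I,e)^2\le C\sum_{j\le J}4^jT_j\le\frac C{Q^2}\sum_{j\le J}(N_j^2+nN_j^{1-2s})\le\frac{CN^2}{Q^2}.$$
The last step uses $s<1/2$ and $N^{1+2s}\ge n$.

By Chebyshev's inequality, each group average is within $CN/\{Q(kR)^{1/2}\}$ of $\mathsf E^*\Xi$ with probability at least $3/4$. By Hoeffding's inequality, the median obeys the same bound except with probability $n^{-2}$. A union bound over the bins gives $|\mathrm{II}_B|\le CN/\{n(kR)^{1/2}\}\le C\gamma$. ∎

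**Proof of Proposition 2**

Condition on a design with $cn/Q\le n_B\le Cn/Q$ for all bins. Both $K_i$ and $\bar K_i$ vanish unless $|X_i-x|\le2h$. There are at most $Cnh$ such indices, and for them
$$|\bar K_i-K_i|+|\bar U_i-U_i|\le C/(Qh)\le C\ell^{-2}.$$

Put $U(u)=(1,u,\dots,u^p)^T$. Comparison with a Riemann sum over the bins gives
$$\frac1{nh}\sum_iK_iU_iU_i^T\succeq c\int_{-x/h}^{(1-x)/h}K(u)U(u)U(u)^Tdu-C\ell^{-2}I.$$
The range of integration contains $[0,1]$ or $[-1,0]$. The smallest eigenvalue is therefore bounded away from zero uniformly in $x$, and the same holds for the binned matrix. Hence
$$|w_i|+|\bar w_i|\le C/(nh),\qquad|\bar w_i-w_i|\le C\ell^{-2}/(nh). \tag{17}$$
This proves the first assertion.

Because $\bar w_i$ is constant on bins,
$$\sum_i\bar w_iU_i^T=\sum_i\bar w_i\bar U_i^T=(1,0,\dots,0)=\sum_iw_iU_i^T.$$
Both sets of weights thus reproduce polynomials of degree $p$. Taylor's formula and (17) give
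$$\Big|\sum_iw_i\sigma^2(X_i)-\sigma^2(x)\Big|\le Ch^\beta,\qquad\Big|\sum_i(\bar w_i-w_i)\sigma^2(X_i)\Big|\le C\ell^{-2}h^\beta.$$

For the centred parts, take $x$ in a grid of mesh $n^{-4}$. Apply Lemma 1 to the $Z_i$, with weights $c\,nh\,w_i$ and $c\,nh\,\ell^2(\bar w_i-w_i)$, and with $b=nh$ and $\tau=(nh/\ell)^{1/2}$. The truncation probability satisfies
$$\sum_iP(Z_i>\tau)\le n^{1-\beta(2+\eta)/(2\beta+1)+o(1)}\to0,$$
since $\beta\eta>1$. On the grid, the centred sums are therefore bounded by $C\{\ell/(nh)\}^{1/2}$ and $C\ell^{-2}\{\ell/(nh)\}^{1/2}$, respectively.

The weights are Lipschitz in $x$ with constant $O(n)$, and $\sum_i|Z_i-\sigma^2(X_i)|\le n^2$ with high probability. Passing from the grid to $[0,1]$ adds only $O(n^{-1})$. ∎

**Proof of Proposition 3**

*Step 1: the size of the answer.* Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi(1/2)=1$. Put $q=\lfloor c\delta^{-1/\beta}\rfloor$. For $\omega\in\{0,1\}^q$, define
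$$\psi_\omega(x)=\sum_{v=1}^q\omega_v\,\psi\{2q(x-1/4)-v+1\},\qquad\sigma_\omega^2=1-3\delta\psi_\omega^2.$$
For small $c$, these variance functions lie in $\mathcal C^\beta(L)$. Any two of them differ by $3\delta$ somewhere in $[1/4,3/4]$, so an output is within $\delta$ of at most one.

Take $m=0$ and $\omega$ uniform. For each seed there are at most $2^M$ outputs, so the average success probability is at most $2^{M-q}$. Hence
$$M\ge q-1\ge q/2. \tag{18}$$
By (7), this settles the case $s\ge\beta/(2\beta+2)$. Assume from now on that $s<\beta/(2\beta+2)$.

*Step 2: a random mean that hides $\omega$.* In this proof, put $N=\lfloor c(\delta\ell)^{-1/(2s)}\rfloor$ and $\lambda=n\delta/N$. The assumptions on $s$ say that $1+1/\beta<1/(2s)<2+1/\beta$. As $r_n\le\delta\le n^{-a}$, it follows that
$$q\le N\le n,\qquad \ell\delta^2N=o(q). \tag{19}$$
We shall derive a contradiction from
$$kM\lambda^2\le q\ell^{-4}. \tag{20}$$
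This suffices. The negation of (20) gives $M\ge c\,\ell^{-4-1/s}\delta^{-1/\beta}(kn^2\delta^{2+1/s})^{-1}$, and together with (18) this is the claim.

Let $\phi(u)=\cos(\pi u/2)1\{|u|\le1\}$, so that $\sum_{j=0}^N\phi^2(Nx-j)=1$ on $[0,1]$. With independent standard normal $\zeta_j$, set
$$m_{\omega,\zeta}(x)=(3\delta)^{1/2}\psi_\omega(x)\sum_{j=0}^N\zeta_j\phi(Nx-j).$$
With probability $1-o(1)$, $\max_j|\zeta_j|\le2\ell^{1/2}$. On that event, $m_{\omega,\zeta}$ is bounded by $C(\delta\ell)^{1/2}$ and has Lipschitz constant at most $CN(\delta\ell)^{1/2}$. Its $s$-Hölder constant is then at most $CN^s(\delta\ell)^{1/2}\le L$, provided the constant in $N$ is small. With uniform design and Gaussian errors of variance $\sigma_\omega^2$, the law belongs to $\mathcal P_0$.

Now integrate out $\zeta$, without truncation. Given the design, the response vector has law $\mathcal N(0,I+\Lambda)$, where $\Lambda$ depends on $\omega$ and
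$$\Lambda_{ii}=0,\qquad|\Lambda_{ii'}|\le3\delta\,1\{|X_i-X_{i'}|\le2/N\}.$$

*Step 3: dyadic blocks.* Put $l_*=\lceil2\log_2(n/N)\rceil\le3\ell$. For $0\le l\le l_*$, divide the indices into the $2^l$ blocks $\{i:(e-1)n2^{-l}<i\le en2^{-l}\}$, some of which may be empty. Let $\Lambda_l$ keep the entries of $\Lambda$ whose two indices share a level-$l$ block, so that $\Lambda_0=\Lambda$.

Call $i'\ne i$ an *$l$-neighbour* of $i$ if the two share a level-$l$ block and $|X_i-X_{i'}|\le2/N$. Given $X_i$, the number of $l$-neighbours of $i$ is binomial with mean at most $4n2^{-l}/N$. By the Bernstein and Markov inequalities, the design has the following two properties with probability $1-o(1)$:

- For every $l\le l_*$, each index has at most $C(n2^{-l}/N+\ell)$ $l$-neighbours.
- There are at most $\ell N$ ordered pairs of $l_*$-neighbours.

Bounding operator norms by row sums, such a design satisfies, for every $\omega$,
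$$\|\Lambda_l\|,\ \|\Lambda_l-\Lambda_{l+1}\|\le\rho_l:=C(\lambda2^{-l}+\delta\ell),\qquad\|\Lambda_{l_*}\|_F^2\le9\ell\delta^2N. \tag{21}$$
By (18) and (20), $\lambda^2\le2\ell^{-4}$. Hence $\ell\rho_l\le1/8$ for all $l$.

*Step 4: a likely event that is rare under white noise.* Averaged over $\omega$ and $\zeta$, the success probability is at least $1/2-o(1)$. We can therefore fix a seed and a design satisfying (21) for which the conditional average is at least $1/3$. The estimator is now a deterministic function of the response vector.

Let $E_\omega\subset\mathbb R^n$ be the set of responses for which the output is within $\delta$ of $\sigma_\omega^2$ on $[1/4,3/4]$. These sets are disjoint. For at least $2^q/5$ values of $\omega$, the set $E_\omega$ has probability at least $1/6$ under its own law $\mathcal N(0,I+\Lambda)$. One of these sets has probability at most $5\cdot2^{-q}$ under $\mathcal N(0,I)$. Fix that $\omega$, and define $G$ from $E_\omega$ as in Lemma 3. Then
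$$G(I+\Lambda_0)\le\log6,\qquad G(I)\ge q/2. \tag{22}$$

*Step 5: removing the dependence, one scale at a time.* Fix $l<l_*$. Record the state of the estimator at the end of every level-$(l+1)$ block in every pass. This record has $2^{l+1}kM$ bits and determines the output.

A response vector produces a given record exactly when, in every pass, each block leads from its prescribed starting state to its prescribed ending state. This is a separate condition on each block. Split the coordinates into odd and even blocks. Then $E_\omega$ is a disjoint union of at most $2^b$ product sets, with $b=2^{l+1}kM$.

For this splitting, $I+\Lambda_{l+1}\succeq I/2$ is block diagonal and $\Lambda_l-\Lambda_{l+1}$ is off-diagonal. Lemma 3 with $t=\ell$ gives
$$G(I+\Lambda_{l+1})\le(1+1/\ell)^2G(I+\Lambda_l)+C\ell\,2^lkM\rho_l^2.$$
Iterate, using $(1+1/\ell)^{2l_*}\le e^6$ and $\delta^22^{l_*}\le2\lambda^2$. By (20) and (22),
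$$G(I+\Lambda_{l_*})\le C\{1+\ell kM(\lambda^2+\ell^2\delta^22^{l_*})\}\le C(1+\ell^3kM\lambda^2)=o(q).$$

Under $\mathcal N(0,I)$, the likelihood ratio of $\mathcal N(0,I+\Lambda_{l_*})$ has second moment
$$\det(I-\Lambda_{l_*}^2)^{-1/2}\le\exp\big(\|\Lambda_{l_*}\|_F^2\big).$$
The Cauchy–Schwarz inequality, (19) and (21) now give
$$G(I)\le2G(I+\Lambda_{l_*})+\|\Lambda_{l_*}\|_F^2=o(q).$$
This contradicts (22). ∎

### A.3 Proof of Theorems

**Proof of Theorem 1** The lower bound is Proposition 3. For the upper bound, take $\gamma=c_1\delta$ and $h=\gamma^{1/\beta}$, with $0<c_1\le1$. If $c_1\delta\ge(\ell/n)^{\beta/(2\beta+1)}$, then (A5) holds and $\theta_n\le2\gamma$. Proposition 2 and (11) give $\|\hat\sigma^2-\sigma^2\|_\infty\le Cc_1\delta$ with high probability, where $C$ does not depend on $c_1$. Choose $c_1\le1/C$. The memory bound follows from (12) and (7). ∎

**Proof of Theorem 2** Here $\theta_n\le2\{\ell/(nh)\}^{1/2}$, so the right side of (11) is $O\{(nh)^{-1/2}\ell^{-1}\}$. The tolerance $\gamma$ lies in $[r_n\ell^{-2},1]$. Up to powers of $\ell$, we have $\gamma=r_n$ and $h=r_n^{1/\beta}$. The memory bound again follows from (12) and (7). ∎

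**Proof of Theorem 3** Note that $\mathcal M(n^{-2/5},k)=\mathcal M_n$. Part (ii) is Proposition 3 applied to the midpoint of the band, with $\delta=n^{-2/5}\ell^{C_1}$. We prove part (i).

First, the two versions of (10) are equivalent. By the first normal equation, the Nadaraya–Watson estimator differs from the local linear one by
$$\tilde b(x)\,\frac{\sum_iK_i(X_i-x)/h}{\sum_iK_i},$$
where $\tilde b$ is the fitted coefficient of $(X_i-x)/h$. The argument of Proposition 2, applied to this coefficient, gives $\|\tilde b\|_\infty=O_p(h)$. The ratio is $O_p(h)$ uniformly on $[h,1-h]$, by the symmetry of $K$, the Lipschitz property of $f$ and Bernstein's inequality. The difference is thus $O_p(h^2)$, which is $o_p\{(nh\ell)^{-1/2}\}$ because $\kappa>1/5$.

Next consider $\hat V_n$. Choose $z$ with $2/(2+\eta)<z<4/5$. By (A2), $\max_i\varepsilon_i^4\le n^z$ with high probability. Truncating $\varepsilon_i^4$ at $n^z$ changes its conditional mean by $O(n^{-z\eta/2})$ and leaves a conditional variance $O(n^z)$. Each bin holds $n^{4/5+o(1)}$ observations. By Bernstein's inequality, the bin averages of $\varepsilon_i^4-\mu_4(X_i)$ are therefore uniformly $O_p(n^{-c})$.

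By Lemma 1 and (A1), $\max_i|Y_i-\bar Y_{B(i)}-\varepsilon_i|=O_p(n^{-c})$. Minkowski's inequality, (17) and the Hölder continuity of $\mu_4$ then give $\|\hat\mu_4-\mu_4\|_\infty=O_p(n^{-c})$. Chernoff's bound gives the same order for $\hat f$. Hence $\|\hat V_n/V_n-1\|_\infty=O_p(n^{-c})$.

Theorem 2 and Proposition 2 now yield
$$\sup_{[h,1-h]}|\hat\sigma^2-\sigma^2|/\hat V_n=\sup_{[h,1-h]}|\tilde\sigma^2-\sigma^2|/V_n+o_p(\ell^{-1/2}).$$
Since $a_h=O(\ell^{1/2})$, the coverage statement follows from (10).

All these bounds are uniform over $\mathcal P_0$. On that class, $Z_i=\sigma^2(X_i)\xi_i^2$ with standard normal $\xi_i$, and $v_Z=\sqrt2\,\sigma^2$. Apply the argument of Proposition 2 to the weights $w_i\{\sigma^2(X_i)/\sigma^2(x)-1\}$, which are $O(1/n)$. Uniformly in $x$ and over $\mathcal P_0$, it gives
$$\frac{\tilde\sigma^2(x)-\sigma^2(x)}{\sigma^2(x)}=\sum_iw_i(x)(\xi_i^2-1)+O_p(h^2).$$
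The law of the leading term is the same throughout $\mathcal P_0$. So (10) holds uniformly over $\mathcal P_0$ once it holds for one of its members, and so does the coverage statement. ∎
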